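# A Short Proof of Convergence for "Self-Wiener" Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the "Self-Wiener" deconvolution method of Weiss and Nadler, in which a Wiener-like filter is repeatedly tuned to its own output. Their main theorem states that these iterations, started from the least-squares estimate, converge to an explicit thresholding rule. We prove it by completing a single square. Below the threshold this gives geometric decay, and above it a telescoping sum. The proof uses no stability theory, no monotone convergence theorem and no classification of fixed points. It holds for every observation, including one exactly at the threshold, and it yields explicit error bounds. Separately, we give short derivations of the Mean Squared Error (MSE) of the estimator at low and high Signal-to-Noise Ratio (SNR).

**Index Terms:** Deconvolution, Wiener filter, thresholding, fixed-point iteration.

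## I. Introduction

The best way to undo a known blur in noisy data depends on the spectrum of the signal being sought. A natural remedy is to estimate the signal, tune the filter to that estimate, and repeat. Hillery and Chin [1] studied such a scheme for random images. For deterministic signals, Weiss and Nadler [2, Theorem 1] showed that the limit is a closed-form thresholding rule, the "Self-Wiener" (SW) estimator. Weiss [3] later gave this rule an adjustable threshold.

The underlying scalar recursion is much older. It is the iteration of Hoerl and Kennard [4] for generalized ridge regression, whose limit and threshold were found by Hemmerle [5]. It also appears in adaptive ridge methods [6], [7].

Such recursions are usually analyzed by listing the fixed points and then deciding among them. In [2], and recently in [7, Appendix A.2.1], the decision rests on local stability. The standard complete argument uses monotone convergence instead.

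Here we bypass that decision. We divide the claimed limit by the current iterate and show directly that the ratio tends to one. This normalization is borrowed from Flajolet and Odlyzko [8], who used it for the same quadratic recursion in studying the height of binary trees. The normalized recursion is also the extinction recursion of a binary branching process [9]. Our contribution is the resulting short proof, and we claim neither the theorem nor the normalization as new.

Section II fixes the notation. Section III contains the whole proof and compares it with earlier ones. Section IV and the appendices treat the MSE and are not needed for the main theorem. Section V concludes.

## II. Problem Formulation

In the frequency domain, the model of [2] is

$$
Y[k]=H[k]X[k]+V[k],\qquad k\in\{0,\dots,N-1\}. \tag{1}
$$

The signal $X[k]\in\mathbb C$ is deterministic and unknown, and the response $H[k]\neq0$ is known. The noise $V[k]$ has mean zero and known variance $S_v[k]>0$. Frequencies are processed separately, so we fix one and drop the index $k$.

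Define the Least-Squares (LS) estimate, the effective noise level and the normalized observation by

$$
\widehat X_{\rm LS}\triangleq\frac YH,\qquad
\sigma_{\rm eff}\triangleq\frac{\sqrt{S_v}}{|H|},\qquad
Z\triangleq\frac{Y}{\sqrt{S_v}}. \tag{2}
$$

In particular, $|\widehat X_{\rm LS}|=\sigma_{\rm eff}|Z|$.

For a constant gain $g$, the MSE of $g\widehat X_{\rm LS}$ is $|1-g|^2|X|^2+|g|^2\sigma_{\rm eff}^2$. It is smallest at $g=1/(1+\sigma_{\rm eff}^2/|X|^2)$. Replacing the unknown $X$ by its latest estimate gives the SW iterations

$$
\widehat X^{(t+1)}_{\rm sw}=\widehat X_{\rm LS}\cdot\frac{1}{1+\sigma_{\rm eff}^2/|\widehat X^{(t)}_{\rm sw}|^2},\qquad t=0,1,2,\dots \tag{3}
$$

Throughout, the gain $1/(1+\sigma_{\rm eff}^2/|x|^2)$ is given its limiting value $0$ at $x=0$.

## III. "Self-Wiener" Filtering

### A. Main Result

For $|Z|\ge2$, define the shrinkage factor

$$
s\triangleq\tfrac12\Big(1+\sqrt{1-4|Z|^{-2}}\Big),\qquad\text{so that}\qquad
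\tfrac12\le s<1,\quad s(1-s)=|Z|^{-2}. \tag{4}
$$

The last identity gives $s=2|Z|^{-2}\big/\big(1-\sqrt{1-4|Z|^{-2}}\big)$, which is the form used in [2]. The following is therefore Theorem 1 of [2], together with the case $|Z|=2$, which is set aside there as having probability zero.

**Theorem 1.** *Let $\widehat X^{(0)}_{\rm sw}=\widehat X_{\rm LS}$. For every $Y\in\mathbb C$, the iterations (3) converge to*

$$
\boxed{\;\widehat X_{\rm sw}\triangleq
\begin{cases}
s\,\widehat X_{\rm LS}, & |Z|\ge2,\\
0, & |Z|<2,
\end{cases}\;} \tag{5}
$$

*and this limit satisfies*

$$
\widehat X_{\rm sw}=\widehat X_{\rm LS}\cdot\frac{1}{1+\sigma_{\rm eff}^2/|\widehat X_{\rm sw}|^2}. \tag{6}
$$

*Proof of Theorem 1:* If $Y=0$, all iterates vanish and the claim is trivial. Otherwise, by (3), the ratios $a_t\triangleq\widehat X_{\rm LS}/\widehat X^{(t)}_{\rm sw}$ are positive numbers with

$$
a_0=1,\qquad a_{t+1}=1+\big(a_t/|Z|\big)^2. \tag{7}
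$$

*Case $|Z|<2$.* Since $1+u^2\ge2u$, we have $a_{t+1}\ge(2/|Z|)\,a_t$. Thus $a_t\to\infty$, and the iterates tend to $0$, which satisfies (6).

*Case $|Z|\ge2$.* Put $r_t\triangleq s\,a_t$. As $|Z|^{-2}=s(1-s)$, recursion (7) becomes

$$
r_0=s,\qquad r_{t+1}=s+(1-s)\,r_t^2. \tag{8}
$$

So $r_{t+1}$ is an average of $1$ and $r_t^2$, with at least half the weight on $1$. Hence $r_t$ stays in $(0,1]$, and

$$
r_{t+1}\;\ge\;\tfrac12(1+r_t^2)\;=\;r_t+\tfrac12(1-r_t)^2. \tag{9}
$$

Summing over $t$ gives $\sum_t(1-r_t)^2\le2(1-r_0)$. Thus $r_t\to1$, and $\widehat X^{(t)}_{\rm sw}=s\widehat X_{\rm LS}/r_t\to s\widehat X_{\rm LS}$. This limit satisfies (6), where the denominator equals $1+(1-s)/s=1/s$. $\blacksquare$

Equation (6) alone does not determine the estimator: for $|Z|>2$ it is also solved by $0$ and by $(1-s)\widehat X_{\rm LS}$. The solution meant in [2], as here, is the one reached from the LS estimate.

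### B. Comparison to Earlier Proofs

The proof in [2] computes the fixed points of a quadratic map, evaluates the derivative at each, and invokes a stability criterion. That criterion only concerns orbits which start near a fixed point. A further step is needed to show that the LS estimate is attracted to (5), since for $|Z|>2$ zero is also a locally stable fixed point of (3).

The simplest complete proof previously known to us is the textbook monotone argument. As we recall it, Hemmerle's derivation [5] is of this kind, though we have not re-examined his text. Applied to the gains $g_t=1/a_t$, it has five steps:

1. Check that $f(g)=g^2/(g^2+|Z|^{-2})$ is increasing and that $f(1)<1$, and deduce by induction that $g_t$ decreases.
2. Obtain a limit from the monotone convergence theorem.
3. Use the continuity of $f$ to see that this limit is a fixed point.
4. Find all fixed points, separately on each side of the threshold.
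5. Show by a second induction that the orbit stays above every fixed point, so that the limit is the largest one.

Steps 2–5 create an unknown limit and then identify it. In the proof above no unknown limit arises, and the competing fixed points never appear. What remains is that an average of numbers in $(0,1]$ lies in $(0,1]$, together with the identity $1+u^2=2u+(1-u)^2$, used once in each case.

The monotone argument is itself short, so the saving lies more in the ingredients than in the number of lines. The direct proof is also quantitative, as we show next.

### C. Rate of Convergence

**Corollary 1.** *Let $q\triangleq|Z|/2$ if $|Z|<2$, and $q\triangleq2(1-s)$ if $|Z|\ge2$, so that $q<1$ unless $|Z|=2$. For all $t\ge1$,*

$$
\big|\widehat X^{(t)}_{\rm sw}-\widehat X_{\rm sw}\big|\le q^t\,|\widehat X_{\rm LS}|. \tag{10}
$$

*If $|Z|\ge2$, the same bound holds with $2/(t+4)$ in place of $q^t$.*

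*Proof:* We may assume $Y\ne0$. For $|Z|<2$, the first case above gives $a_t\ge q^{-t}$, which is (10).

For $|Z|\ge2$, put $d_t\triangleq1-r_t$. The error equals $d_t|\widehat X^{(t)}_{\rm sw}|$, which is at most $d_t|\widehat X_{\rm LS}|$. By (8), $d_{t+1}=(1-s)(1+r_t)\,d_t$, so $0<d_t\le q^t$. By (9), $d_{t+1}\le d_t(1-d_t/2)$, so $1/d_{t+1}\ge1/d_t+1/2$. Since $1/d_0\ge2$, we get $d_t\le2/(t+4)$. $\blacksquare$

## IV. MSE Analysis of the Estimator

The two MSE formulas of [2] also have short proofs based on the identity in (4). Write

$$
Z=\eta+\widetilde V,\qquad \eta\triangleq\frac{HX}{\sqrt{S_v}},\qquad \widetilde V\triangleq\frac{V}{\sqrt{S_v}}.
$$

Here $|\eta|^2=|X|^2/\sigma_{\rm eff}^2$ is the output SNR. Let $\mathrm{MSE}_{\rm sw}\triangleq\mathbb E|\widehat X_{\rm sw}-X|^2$ and $p\triangleq\Pr(|Z|>2)$.

### A. Frequencies with Low SNR

The next result is Theorem 3 of [2], with a remainder of second rather than first order in $|\eta|$. Appendix A contains the proof.

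**Theorem 2.** *If $\widetilde V\sim\mathcal{CN}(0,1)$, then as $\eta\to0$,*

$$
\mathrm{MSE}_{\rm sw}=|X|^2+\rho\,\sigma_{\rm eff}^2+\mathcal O\big(\sigma_{\rm eff}^2|\eta|^2\big), \tag{11}
$$

*where $\rho\triangleq\frac12\int_4^\infty\big(u-2+\sqrt{u^2-4u}\big)e^{-u}\,\mathrm du$.*

### B. Frequencies with High SNR

For Gaussian noise, the next formula is Theorem 4 of [2]; see also [3, Proposition 1]. Both works derive it by Taylor expansion of moments restricted to the event of exceeding the threshold. Appendix B uses one pointwise inequality instead, and needs only a fourth moment.

**Theorem 3.** *Let $\widetilde V$ be real or complex, with $\mathbb E\widetilde V=0$, $\mathbb E|\widetilde V|^2=1$ and $\mathbb E|\widetilde V|^4<\infty$. For $|\eta|\ge1$,*

$$
\mathrm{MSE}_{\rm sw}=(1-p)|X|^2+p\,\sigma_{\rm eff}^2+\mathcal O\big(\sigma_{\rm eff}^2/|\eta|^2\big), \tag{12}
$$

*where the implied constant depends only on $\mathbb E|\widetilde V|^4$.*

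## V. Conclusion

The convergence of the SW iterations follows from the identity $1+u^2=2u+(1-u)^2$. Below the threshold, discarding the square shows that the estimate decays geometrically. At and above the threshold, keeping the square shows that the squared relative errors have a bounded sum. This proves the main theorem of [2] for every observation, with explicit rates.

## Appendix A: Proof of Theorem 2

Let $\delta(Z)\triangleq sZ$ for $|Z|\ge2$, and $\delta(Z)\triangleq0$ otherwise. By (2) and (5),

$$
\mathrm{MSE}_{\rm sw}=\sigma_{\rm eff}^2R(\eta),\qquad R(\eta)\triangleq\mathbb E|\delta(Z)-\eta|^2. \tag{13}
$$

For complex normal noise,

$$
R(\eta)=\frac1\pi\int_{\mathbb C}|\delta(z)-\eta|^2e^{-|z-\eta|^2}\,\mathrm d^2z .
$$

Since $|\delta(z)|\le|z|$, we may differentiate under the integral sign, so $R$ is smooth in $(\Re\eta,\Im\eta)$. Since $\delta$ is odd, $R$ is even. Hence $R(\eta)=R(0)+\mathcal O(|\eta|^2)$.

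At $\eta=0$, the variable $u=|Z|^2$ is exponential with mean one. For $u\ge4$, (4) gives

$$
|\delta(Z)|^2=s^2u=su-1=\tfrac12\big(u-2+\sqrt{u^2-4u}\big),
$$

so $R(0)=\rho$. The term $|X|^2=\sigma_{\rm eff}^2|\eta|^2$ has the order of the remainder, and (11) follows. $\blacksquare$

## Appendix B: Proof of Theorem 3

Keep the notation of (13), and put

$$
D\triangleq Z-\delta(Z),\qquad W\triangleq\delta(Z)-\eta=\widetilde V-D.
$$

If $|Z|\ge2$, then (4) gives $|\delta(Z)|\ge1$ and $D=1/\delta(Z)^*$. If $|Z|<2$, then $D=Z$. In both cases $|D|\le2$, so $|W|\le|\widetilde V|+2$. We claim that

$$
\Big|D-\frac1{\eta^*}\Big|\le\frac{|W|+2|W|^2}{|\eta|^2}. \tag{14}
$$

If $|Z|\ge2$, the left side equals $|W|/(|\delta(Z)|\,|\eta|)$, and the claim follows from

$$
|\eta|\le|\delta(Z)|+|W|\le|\delta(Z)|\,(1+|W|).
$$

If $|Z|<2$, then $|W|=|\eta|$. The right side is then $1/|\eta|+2$, and the claim follows from $|D|\le2$.

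By (14) and the fourth moment assumption, $W$ differs from $\widetilde V-1/\eta^*$ by $\mathcal O(|\eta|^{-2})$ in the $L^2$ norm. Since $\mathbb E|\widetilde V-1/\eta^*|^2=1+|\eta|^{-2}$, the triangle inequality gives

$$
R(\eta)=\mathbb E|W|^2=1+\mathcal O(|\eta|^{-2}). \tag{15}
$$

Finally, $|Z|\le2$ implies $|\widetilde V|+2\ge|\eta|$, so Markov's inequality gives $1-p\le\mathbb E\big[(|\widetilde V|+2)^4\big]/|\eta|^4$. Therefore $(1-p)|\eta|^2+p=1+\mathcal O(|\eta|^{-2})$. Comparing this with (15) and multiplying by $\sigma_{\rm eff}^2$ proves (12). $\blacksquare$
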